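# Optimal Decay Rates for the Fourier Spectrum of Decision Trees: Non-Boolean Features, Product Distributions and Ensemble Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision tree ensemble can be summarized by its low order Fourier coefficients when little energy lies at high orders. Park and Kargupta proved this decay property for non-Boolean trees by transferring the bound of Linial, Mansour and Nisan. For a tree with $s$ leaves and labels of modulus at most one, over uniform $\lambda$-valued features, truncation gives the stronger bound $s\lambda^{-k}$ on the energy at orders $k$ and above.

This paper determines the true worst case. For multiway trees over independent categorical features with distributions from a fixed finite list, it gives a formula in terms of size, depth and order. The formula is correct within a factor $k^{O(\log k)}$ whenever the depth bound is at least $k$ and $s$ is at least a constant times $k$. For uniform Boolean features the energy is at most $(2.7689\ldots)^{-(k-\log_2 s)}$, and this base is optimal. For uniform $\lambda$-valued features we identify exactly when truncation gives the right exponent. We also prove the bound $s2^{-k}$ under every product distribution and for arbitrary single-feature splits, and show that its exponent is optimal in that generality.

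## 1 Introduction

An ensemble learned from a data stream keeps acquiring new trees, and it soon becomes expensive to store and hard to read. Fourier analysis offers a remedy. The spectra of the trees can be added, and the high order coefficients of the sum can be dropped. The mean squared error of this summary equals the energy that was dropped. It is therefore important to know how much energy a tree can place at high orders.

Park and Kargupta [12] developed this approach for categorical data. Their main theoretical result (Lemma 6 of [12]) says that the decay bound of Linial, Mansour and Nisan [10] remains valid for non-Boolean trees. The proof encodes each feature in binary, so it inherits the Boolean bound. It does not identify the actual rate of decay, and it concerns only the uniform distribution.

The present paper identifies the rate. For multiway trees over independent categorical features, the worst case is governed by a maximization problem on a single feature (Theorem 1). The resulting bound holds for every size $s$, depth $d$ and order $k$. When $d\ge k$ and $s$ is at least a constant times $k$, trees with two class labels attain it within a factor $k^{O(\log k)}$. The constants depend only on the list of feature distributions.

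The answer improves the standard bound even for uniform Boolean features. That bound says that each order beyond $\log_2 s$ gains a factor of two. The optimal factor is $2.7689\ldots$ (Theorem 2). For uniform $\lambda$-valued features, the standard bound is exponentially too large exactly when $(\ln s)/k$ is below an entropy threshold (Theorem 3). A separate argument gives the bound $s2^{-k}$ for all product distributions (Theorem 4). It covers trees that discretize a continuous feature differently at different nodes, a case left for future work in [12].

Section 2 surveys earlier bounds. Section 3 fixes the notation and states the theorems. Section 4 proves the general upper bounds and applies them to ensembles. Section 5 builds trees with large high order energy. Section 6 works out particular feature distributions, and Section 7 concludes. The appendix completes the lower bound of Theorem 1.

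## 2 Spectral Decay: Prior Related Works

Two lines of work are relevant. The first bounds the spectrum of a model of computation. The second studies sharp inequalities on product spaces.

### 2.1 Circuit Bounds and Truncation

Linial, Mansour and Nisan [10] bounded the energy above order $k$ of a circuit of size $M$ and depth $h$ by $2M2^{-k^{1/h}/20}$. Håstad [4] sharpened this, and Tal [15] obtained $2\cdot2^{-k/O(\log M)^{h-1}}$. A Boolean tree with $s$ leaves is a depth two circuit of size at most $s+1$, so these results apply to trees.

In terms of the size of the tree, a folklore argument does better (see [9] and Section 3.2 of [11]). Set to zero the label of every leaf of depth at least $k$. The new tree has no energy at orders $k$ and above. For uniform $\lambda$-valued features it differs from the old one with probability at most $s\lambda^{-k}$. So the old tree has energy at most $s\lambda^{-k}$ at those orders. We call this the *truncation bound*. It is the best bound on this quantity that we know of in the literature.

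For non-uniform features, truncation replaces $1/\lambda$ by the largest probability of a feature value, which can be arbitrarily close to one. Blais, O'Donnell and Wimmer [1] treat arbitrary product distributions through noise sensitivity, which leads to orders polynomial in the reciprocal of the error. The sharp results of Sherstov, Storozhenko and Wu [14] concern a different quantity, the sum of the absolute values of the coefficients of one order.

### 2.2 Inequalities on Product Spaces

The closest analytic results are due to Polyanskiy and Samorodnitsky [13] and to Kirshner and Samorodnitsky [8, Theorem 1.10]. They bound the energy that a function with small support can place at given orders of a uniform Boolean cube of given dimension, and they show that Hamming spheres are nearly extremal. A tree has no such dimension, since its branches may have different lengths and read different features. In the uniform Boolean case, the building blocks of our lower bound are again Hamming spheres, with signs.

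Several of our tools are classical. Reduction to one coordinate and the tensor power trick come from the theory of hypercontractivity [2, 11]. The decomposition in Lemma 4 is the method of types [3]. The repeated rounding of a linear program in the appendix follows an idea of Karmarkar and Karp [7]. The threshold in Theorem 3 is a minimum entropy studied by Holevo and Utkin [5, 6] and by Zhang [16].

## 3 Decision Trees and Their Energy Spectrum

This section describes the model, recalls the decomposition by orders, and states the results.

### 3.1 Decision Trees as Functions of Independent Features

A *feature type* is a probability distribution $\mu$ on a finite set of at least two values, each of positive probability. Fix a finite nonempty set $\mathcal M$ of types, and let $\lambda$ be the largest number of values of a type in $\mathcal M$. The features $x_1,\dots,x_\ell$ are independent, and each has a type in $\mathcal M$. Their number $\ell$ is unrestricted. The setting of [12] is the case in which every type is uniform.

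Except in Theorem 4(a), trees are *multiway*: a node tests one feature and has one child for each value. We assume that no feature is tested twice on a path, since a repeated test can be removed. Unless stated otherwise, labels are complex numbers of modulus at most one.

### 3.2 A Short Review of the Decomposition by Orders

Let $P_i$ denote averaging over $x_i$, and let $\|f\|^2=\mathbb E|f|^2$. For $S\subseteq\{1,\dots,\ell\}$ put

$$f_S=\prod_{i\in S}(I-P_i)\prod_{i\notin S}P_i\,f .$$

These components are orthogonal and sum to $f$, on any product of probability spaces [11, Section 8.3]. For an integer $k$ and a real $z\ge1$, define

$$E_{\ge k}(f)=\sum_{|S|\ge k}\|f_S\|^2,\qquad N_z(f)^2=\sum_S z^{|S|}\|f_S\|^2 .$$

For uniform features, $E_{\ge k}(f)$ is the sum of the squared magnitudes of the Fourier coefficients of order at least $k$. This is the quantity bounded in [12].

The function $\sqrt{E_{\ge k}}$ is a seminorm, $N_z$ is a Hilbert space norm, and

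$$E_{\ge k}(f)\le z^{-k}N_z(f)^2. \tag{1}$$

If $f$ and $g$ depend on disjoint sets of features, the components of $fg$ are the products of their components. Hence

$$N_z(fg)=N_z(f)N_z(g),\qquad E_{\ge j+k}(fg)\ge E_{\ge j}(f)\,E_{\ge k}(g). \tag{2}$$

### 3.3 Decay Properties of Decision Trees

A function of one feature of type $\mu$ is a complex vector $v=(v_a)$. For such a function, $N_z(v)^2$ equals

$$Q_{\mu,z}(v)=|\mathbb E_\mu v|^2+z\operatorname{Var}_\mu(v)=z\sum_a\mu(a)|v_a|^2-(z-1)\Big|\sum_a\mu(a)v_a\Big|^2 .$$

Write $|v|_p=(\sum_a|v_a|^p)^{1/p}$ for $0<p<\infty$, and $|v|_\infty=\max_a|v_a|$. For $z\ge1$ and $\theta\ge0$, with $2/0=\infty$, define

$$C(z,\theta)=\max_{\mu\in\mathcal M}\ \max_{v\ne0}\ \frac{Q_{\mu,z}(v)}{|v|_{2/\theta}^2},\qquad D(z,\theta)=\max\{1,C(z,\theta)\}.$$

Call $(z,\theta)$ *admissible* if $C(z,\theta)\le1$. For real $s\ge1$, put

$$B(s,d,k)=\inf_{z\ge1,\ \theta\ge0}s^\theta z^{-k}D(z,\theta)^d,\qquad B(s,\infty,k)=\inf_{(z,\theta)\text{ admissible}}s^\theta z^{-k}.$$

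Finally, let $T(s,d,k)$ be the supremum of $E_{\ge k}(f)$ over trees with at most $s$ leaves and depth at most $d$. We allow $d=\infty$.

**Theorem 1** *For all $s\ge1$ and all integers $1\le k\le d$, including $d=\infty$,*

$$T(s,d,k)\le B(s,d,k).$$

*There is a constant $K$, depending only on $\mathcal M$, such that for $s\ge Kk$,*

$$T(s,d,k)\ge e^{-K\ln^2(2k)}\,B(s,d,k).$$

*The lower bound is achieved by a tree with labels in $\{0,1\}$.*

Some conditions of this kind on $d$ and $s$ are needed. If $d<k$ or $s\le k$, every path has fewer than $k$ tests and $T(s,d,k)=0$.

For each $\sigma>0$, Theorem 1 gives the exact decay rate

$$R(\sigma):=-\lim_{k\to\infty}\frac1k\ln T(e^{\sigma k},\infty,k)=\sup_{(z,\theta)\text{ admissible}}(\ln z-\theta\sigma). \tag{3}$$

The next two theorems compare this with truncation.

**Theorem 2** *Let $z_*=2.7689\ldots$ be the unique solution $z>1$ of $(1+1/z)\log_2z=2$. Every tree with $s$ leaves over uniform Boolean features satisfies*

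$$E_{\ge k}(f)\le z_*^{-(k-\log_2s)}\qquad\text{for all }k\ge1 .$$

*No larger base works, even if a constant factor is allowed and the labels are restricted to $\{0,1\}$.*

Thus $k\ge\log_2s+0.681\log_2(1/\varepsilon)$ guarantees error at most $\varepsilon$, for $0<\varepsilon<1$. Truncation needs the coefficient $1$ in place of $0.681$.

Let $h_\lambda$ be the minimum of the entropy $-\sum_a|v_a|^2\ln|v_a|^2$ over $v\in\mathbb C^\lambda$ with $|v|_2=1$ and $\sum_av_a=0$. It is positive, because the minimum is attained and every such vector has at least two nonzero entries.

**Theorem 3** *For uniform $\lambda$-valued features:*

1. *$R(\sigma)=\ln\lambda-\sigma$ for $h_\lambda\le\sigma\le\ln\lambda$;*
2. *$R(\sigma)>\ln\lambda-\sigma$ for $0<\sigma<h_\lambda$;*
3. *$R(\sigma)\to\ln(\lambda+1)$ as $\sigma\to0$.*

The rate $\ln\lambda-\sigma$ is that of the truncation bound. By [5, 6, 16], $h_\lambda=\min\{\ln2,\ \ln\lambda-\frac{\lambda-2}{\lambda}\ln(\lambda-1)\}$. Our proofs do not use this formula.

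**Theorem 4** *(a) Let the features be independent, with arbitrary distributions on arbitrary measurable spaces. Consider a finite tree in which each node splits the range of one feature into measurable sets. A feature may be tested repeatedly on a path. If the leaf labels are $c_1,\dots,c_s$, then*

$$\sum_S2^{|S|}\|f_S\|^2\le\sum_{t=1}^s|c_t|^2 .$$

*In particular, $E_{\ge k}(f)\le s2^{-k}$ when all $|c_t|\le1$.*

*(b) For every $\sigma\in(0,\ln2]$ there is a Boolean feature type for which $R(\sigma)=\ln2-\sigma$. So the exponent in (a) is optimal at every such ratio $\sigma=(\ln s)/k$.*

We begin with the general upper bounds.

## 4 Bounding the Spectrum of a Decision Tree

This section propagates the norm $N_z$ from the leaves to the root. It then treats arbitrary splits, ensembles and multiple class labels.

### 4.1 From One Node to the Whole Tree

The children of a node compute functions, whereas $C(z,\theta)$ is defined with numbers. The first lemma bridges this gap.

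**Lemma 1** *Let $u_a$ be finitely many vectors in a normed space, and let $\mu(a)>0$. There are complex numbers $v_a$ with $|v_a|=\|u_a\|$ and $|\sum_a\mu(a)v_a|=\|\sum_a\mu(a)u_a\|$.*

**Proof:** Choose the numbers one at a time, keeping the two partial sums equal in length. Suppose that the current length is $\alpha$ and the next term has length $\alpha'$. As the argument of the next number varies, the modulus of the new scalar sum takes every value in $[|\alpha-\alpha'|,\alpha+\alpha']$. The length of the new vector sum lies in this interval. ■

**Lemma 2** *Let $C=C(z,\theta)$ and $p=2/\theta$. If leaf $t$ of a tree has depth $d_t$ and label $c_t$, then*

$$N_z(f)\le\big|(C^{d_t/2}c_t)_t\big|_p .$$

**Proof:** We use induction on the tree. A single leaf gives equality. Otherwise, let the root test a feature $x_i$ of type $\mu$, and let $f_a$ be the function computed below the branch $a$. None of the $f_a$ depends on $x_i$. Put $\bar f=\sum_a\mu(a)f_a$.

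For $i\notin S$ we have $f_S=\bar f_S$, and $f_{S\cup\{i\}}$ equals $(f_a-\bar f)_S$ when $x_i=a$. Therefore

$$\begin{aligned}
N_z(f)^2&=N_z(\bar f)^2+z\sum_a\mu(a)N_z(f_a-\bar f)^2\\
&=z\sum_a\mu(a)N_z(f_a)^2-(z-1)N_z(\bar f)^2 .
\end{aligned}$$

By Lemma 1, the last expression is $Q_{\mu,z}(v)$ for a vector with $|v_a|=N_z(f_a)$. Hence $N_z(f)\le C^{1/2}|(N_z(f_a))_a|_p$. Substituting the induction hypothesis for each $f_a$ proves the claim. ■

Suppose that a tree has depth at most $d$ and at most $r$ leaves with nonzero labels, where $r\ge1$. Lemma 2 and (1) give

$$E_{\ge k}(f)\le r^\theta z^{-k}D(z,\theta)^d \tag{4}$$

for every integer $k$. For admissible pairs the depth disappears from (4). This proves the upper bound of Theorem 1.

### 4.2 Trees with Arbitrary Splits

The induction above needs each feature to be tested at most once on a path. Theorem 4(a) uses a different argument, with two independent copies of the instance.

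**Proof of Theorem 4(a):** The instances reaching leaf $t$ form a box $A_t=\prod_iA_{t,i}$, and different boxes are disjoint. Discard the boxes of probability zero. For independent instances $\mathbf x$ and $\mathbf y$, define

$$e_t(\mathbf x,\mathbf y)=\frac{1_{A_t}(\mathbf x)1_{A_t}(\mathbf y)}{\Pr(A_t)},\qquad F=\sum_tc_te_t .$$

The functions $e_t$ have norm one and disjoint supports, so $\|F\|^2=\sum_t|c_t|^2$.

Fix a set $U$ of features. Average $e_t$ over $y_i$ for $i\in U$, and over $x_i$ for $i\notin U$. Each feature contributes one factor $\Pr(A_{t,i})$, and these factors cancel the denominator. The result is $1_{A_t}(\mathbf x_U,\mathbf y_{U^c})$. So the same averaging turns $F$ into $f(\mathbf x_U,\mathbf y_{U^c})$.

Now decompose $F$ as a function of $2\ell$ independent features. Let $F_{U,V}$ be the component indexed by $U$ in $\mathbf x$ and by $V$ in $\mathbf y$. If $U\cap V=\emptyset$, the commuting operators defining $F_{U,V}$ include the averaging just described. Applying it first gives

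$$F_{U,V}=f_{U\cup V}(\mathbf x_U,\mathbf y_V).$$

A set $S$ splits into an ordered disjoint pair $(U,V)$ in $2^{|S|}$ ways. By orthogonality,

$$\sum_S2^{|S|}\|f_S\|^2=\sum_{U\cap V=\emptyset}\|F_{U,V}\|^2\le\|F\|^2=\sum_t|c_t|^2 .$$

The bound on $E_{\ge k}$ follows from (1). ■

### 4.3 Ensembles and Multi-Class Trees

The proofs of Lemma 2 and Theorem 4(a) apply unchanged when the labels are vectors in a Euclidean space and $|c_t|$ denotes length. So a multi-class tree can be handled by labeling each leaf with the unit vector of its class.

**Corollary 1** *Let $f=\sum_ia_if_i$ with $\sum_i|a_i|\le1$. Suppose that each tree $f_i$ has at most $s$ leaves and has vector labels of length at most one. In the setting of Theorem 1, with depths at most $d$, we have $E_{\ge k}(f)\le B(s,d,k)$. In the setting of Theorem 4(a), we have $E_{\ge k}(f)\le s2^{-k}$.*

**Proof:** Apply the triangle inequality for $\sqrt{E_{\ge k}}$. ■

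Neither the number of trees nor the number of classes enters these bounds. For a voting ensemble they apply to the vector of vote shares, which is the object stored in [12], and not to the winning label. We next turn to lower bounds.

## 5 Construction of Trees with Large High Order Energy

This section turns a vector that is extremal for one feature into trees, and derives two tests for optimality.

### 5.1 From One Feature to Many

We first show that zero leaves and complex labels matter little.

**Lemma 3** *Let $f$ be computed by a tree of depth at most $d$ with at most $r$ nonzero leaves, where $d,r\ge1$. For each $k$ there is a tree $g$ with labels in $\{0,1\}$, depth at most $d$ and at most $\lambda dr$ leaves, such that $E_{\ge k}(g)\ge E_{\ge k}(f)/16$.*

**Proof:** Replace each maximal subtree whose labels are all zero by one leaf. Every remaining internal node lies above a nonzero leaf. So there are at most $dr$ internal nodes and at most $\lambda dr$ leaves.

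Write $f=f_1-f_2+if_3-if_4$, where each $f_j$ is a labeling of the pruned tree by numbers in $[0,1]$. For some $j$, the seminorm $\sqrt{E_{\ge k}}$ of $f_j$ is at least a quarter of that of $f$. This $f_j$ is a convex combination of $\{0,1\}$-labelings, and one of them has seminorm at least that of $f_j$. ■

For $m\ge1$, define

$$G_m(z,\theta)=\sup_g\frac{N_z(g)^2}{|\operatorname{supp}g|^\theta}.$$

Here $g$ ranges over the nonzero functions of $m$ features with $|g|\le1$, and $|\operatorname{supp}g|$ counts the points where $g\ne0$.

**Lemma 4** *With $C=C(z,\theta)$,*

$$(m+1)^{-2\lambda}C^m\le G_m(z,\theta)\le C^m .$$

*Consequently, $\ln C(z,\theta)$ is a convex function of $(\ln z,\theta)$.*

**Proof:** The upper bound is Lemma 2 for the complete tree of depth $m$.

For the lower bound, put $p=2/\theta$ and choose $\mu$ and $v$ with $|v|_p=1$ and $Q_{\mu,z}(v)=C$. On $m$ features of type $\mu$, let $V(\mathbf x)=\prod_iv_{x_i}$. Then $|V|_p=1$, and $N_z(V)^2=C^m$ by (2).

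Group the points of the support of $V$ by the number of times each value occurs. There are at most $(m+1)^\lambda$ groups. On a group $A$, the modulus of $V$ is a constant $\alpha_A$, and $|V|_p=1$ forces $\alpha_A\le|A|^{-\theta/2}$. The function $g_A=V1_A/\alpha_A$ has modulus one on its support $A$. Thus

$$C^{m/2}=N_z(V)\le\sum_A\alpha_AN_z(g_A)\le(m+1)^\lambda G_m^{1/2}.$$

For fixed $g$, the expression $\ln N_z(g)^2-\theta\ln|\operatorname{supp}g|$ is convex in $(\ln z,\theta)$, since its first term is the logarithm of a sum of exponentials. So $\ln G_m$ is convex, and so is the limit $\ln C=\lim_mm^{-1}\ln G_m$. ■

### 5.2 Two Tests for Optimality

The first test says that admissible pairs account for every valid bound of product form.

**Lemma 5** *Let $z\ge1$ and $\theta\ge0$. Suppose there is a constant $A$ such that $E_{\ge k}(f)\le As^\theta z^{-k}$ for all $s$, all $k\ge1$, and all trees with $s$ leaves and labels in $\{0,1\}$. Then $(z,\theta)$ is admissible.*

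**Proof:** We may take $A\ge1$, so that the hypothesis also holds for $k=0$. Let $g$ be a function of $m$ features with $|g|\le1$ and support of size $r\ge1$. Applying Lemma 3 to its complete tree, for each $k$, gives

$$N_z(g)^2\le\sum_{k=0}^mz^kE_{\ge k}(g)\le16(m+1)A(\lambda mr)^\theta .$$

So $G_m(z,\theta)$ grows at most polynomially in $m$. Lemma 4 then gives $C(z,\theta)\le1$. ■

The second test finds a ratio $\sigma$ at which a given admissible pair is the best one.

**Lemma 6** *Let $(z_0,\theta_0)$ be admissible, with $z_0>1$ and $\theta_0>0$, and put $p=2/\theta_0$. Suppose that $\mu\in\mathcal M$ and $v\neq0$ satisfy $Q_{\mu,z_0}(v)=|v|_p^2$. Let $H$ be the entropy of the distribution $|v_a|^p/|v|_p^p$, and let $\beta=z_0\operatorname{Var}_\mu(v)/Q_{\mu,z_0}(v)$. If $H,\beta>0$ and $\sigma=H/\beta$, then the supremum in (3) is attained at $(z_0,\theta_0)$.*

**Proof:** Use coordinates $X=(\ln z,\theta)$, and let $X_0=(\ln z_0,\theta_0)$. The function

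$$L(X)=\ln Q_{\mu,z}(v)-\theta\ln\sum_a|v_a|^{2/\theta}$$

is smooth near $X_0$, and its gradient at $X_0$ is $(\beta,-H)$. We have $L\le\ln C$, and both functions vanish at $X_0$. By convexity, for every $X$ and all small $t>0$,

$$\ln C(X)\ge t^{-1}\ln C(X_0+t(X-X_0))\ge t^{-1}L(X_0+t(X-X_0)).$$

Letting $t\to0$ gives $\ln C(z,\theta)\ge\beta\ln(z/z_0)-H(\theta-\theta_0)$. For an admissible pair the left side is at most zero. Hence $\ln z-\theta\sigma\le\ln z_0-\theta_0\sigma$. ■

The lower bound of Theorem 1 must meet prescribed values of $s$, $d$ and $k$ simultaneously. Its proof builds on Lemmas 2–4 and appears in the appendix. The next section applies the two tests.

## 6 Study of Particular Feature Distributions

This section proves Theorems 2, 3 and 4(b). In each case $\mathcal M$ has a single type, which we omit from the notation.

### 6.1 Uniform Boolean Features

We use Bonami's two-point inequality [2], [11, Section 9.3]. For real $a,b$ and $1\le p\le2$, it states that

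$$\Big(\frac{a+b}2\Big)^2+(p-1)\Big(\frac{a-b}2\Big)^2\le\Big(\frac{|a|^p+|b|^p}2\Big)^{2/p}. \tag{5}$$

**Proof of Theorem 2:** The function $(1+1/z)\ln z$ has derivative $(z+1-\ln z)/z^2>0$. It vanishes at $z=1$ and is unbounded, so $z_*$ is well defined.

Given $z>1$, put $\theta=\log_2z$ and $p=2/\theta$. Then $s^\theta z^{-k}=z^{-(k-\log_2s)}$. By (4) and Lemma 5, it suffices to show that $(z,\theta)$ is admissible for $z=z_*$ and is not admissible for $z>z_*$.

Let $z=z_*$, so that $p-1=1/z$. With $a=|v_0|$ and $b=|v_1|$, we have $|v_0+v_1|\ge|a-b|$. By (5),

$$Q_z(v)\le z\Big[\Big(\frac{a+b}2\Big)^2+\frac1z\Big(\frac{a-b}2\Big)^2\Big]\le z2^{-\theta}|v|_p^2=|v|_p^2 .$$

Now let $z>z_*$, so that $z(p-1)<1$. For $v=(1+\delta,-1+\delta)$ and small $\delta$,

$$Q_z(v)=z+\delta^2,\qquad |v|_p^2=z+z(p-1)\delta^2+O(\delta^4).$$

Hence $C(z,\theta)>1$. ■

### 6.2 Uniform Non-Boolean Features

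**Proof of Theorem 3:** For $|v|_2=1$, let $H(v)$ be the entropy of $(|v_a|^2)_a$, and let $\bar v$ be the mean of the entries. Then

$$Q_z(v)=z/\lambda-(z-1)|\bar v|^2. \tag{6}$$

*Part 1.* By (6), the pair $(\lambda,1)$ is admissible, and every zero-sum unit vector gives equality with $\beta=1$. These vectors form a connected subset of $\mathbb C^\lambda$. One of them has entropy $h_\lambda$, and the normalized vector of the $\lambda$-th roots of unity has entropy $\ln\lambda$. So every $\sigma\in[h_\lambda,\ln\lambda]$ is the entropy of such a vector. Lemma 6 and (3) give $R(\sigma)=\ln\lambda-\sigma$.

*Part 2.* Choose $h$ with $\sigma<h<h_\lambda$. By compactness, there is $\delta>0$ such that $|\bar v|^2\ge\delta$ for every unit vector with $H(v)\le h$. Choose $t>0$ with $e^{ht}\le1+\delta$, and put $z=\lambda e^{ht}$ and $\theta=1+t$. For a unit vector, Jensen's inequality gives

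$$\ln|v|_{2/\theta}^2=\theta\ln\sum_{a:\,v_a\ne0}|v_a|^2\big(|v_a|^2\big)^{1/\theta-1}\ge tH(v).$$

If $H(v)\ge h$, then (6) gives $Q_z(v)\le e^{ht}\le|v|_{2/\theta}^2$. If $H(v)\le h$, then $z-1\ge1$ gives $Q_z(v)\le e^{ht}-\delta\le1\le|v|_{2/\theta}^2$. So $(z,\theta)$ is admissible, and

$$R(\sigma)\ge\ln\lambda-\sigma+t(h-\sigma).$$

*Part 3.* On a coordinate vector, $Q_z$ equals $(1+z(\lambda-1))/\lambda^2$. So every admissible pair has $z\le\lambda+1$. Since $\sqrt{Q_z}$ is a norm, its maximum subject to $|v|_1=1$ is attained at a coordinate vector. So $(\lambda+1,2)$ is admissible. By (3),

$$\ln(\lambda+1)-2\sigma\le R(\sigma)\le\ln(\lambda+1).\qquad■$$

### 6.3 Biased Boolean Features

**Proof of Theorem 4(b):** Let $\mu=(1-\varepsilon,\varepsilon)$ with $0<\varepsilon\le1/2$. Theorem 4(a), applied to one feature, shows that $(2,1)$ is admissible.

Take $v=(1-\varepsilon,-\varepsilon)$. Its mean is $1-2\varepsilon$ and its variance is $\varepsilon(1-\varepsilon)$. Thus

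$$Q_2(v)=|v|_2^2=Z,\qquad Z=1-2\varepsilon+2\varepsilon^2 .$$

In Lemma 6 we have $\beta=2\varepsilon(1-\varepsilon)/Z$, and $H$ is the entropy of a coin of bias $\varepsilon^2/Z$. The ratio $H/\beta$ is continuous in $\varepsilon$ and equals $\ln2$ at $\varepsilon=1/2$. As $\varepsilon\to0$ it is $O(\varepsilon\ln(1/\varepsilon))$. It therefore takes every value $\sigma\in(0,\ln2]$. For the corresponding $\varepsilon$, Lemma 6 and (3) give $R(\sigma)=\ln2-\sigma$. ■

## 7 Conclusions

This paper replaces the decay bound of [12] by one with the optimal exponent. For multiway trees over a fixed finite list of independent feature types, the worst case is determined by a maximization on a single feature. For uniform Boolean features this raises the gain per order beyond $\log_2s$ from $2$ to the optimal $2.7689\ldots$. The bound $s2^{-k}$, which is wasteful in the uniform case, turns out to have exactly the right exponent over all product distributions. The upper bounds pass to weighted averages of trees without loss.

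Three questions remain. We do not know whether the factor $k^{O(\log k)}$ in Theorem 1 can be made polynomial. We have not determined the optimal rate under a fixed distribution when nodes may split a feature into arbitrary subsets. Finally, all our results assume independent features.

## Appendix: The Lower Bound of Theorem 1

The tree is built from blocks of geometrically decreasing depth, each chosen by a linear program. All constants below depend only on $\mathcal M$.

Fix a type $\mu_0\in\mathcal M$ and one of its values $a_0$. Put

$$\gamma=\mu_0(a_0)(1-\mu_0(a_0)),\qquad b=-\ln\max_{\mu\in\mathcal M}\max_a\mu(a)>0 .$$

Note that $\gamma\le e^{-b}$.

For real $r\ge1$ and integers $d\ge1$ and $k\le d$, let $M(r,d,k)$ be the supremum of $E_{\ge k}$ over trees of depth at most $d$ with at most $r$ *nonzero* leaves. Here $k$ may be zero or negative. We have

$$\gamma^d\le M(r,d,k)\le B(r,d,k)\le1. \tag{7}$$

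The first inequality comes from the indicator of $x_1=\dots=x_d=a_0$ on features of type $\mu_0$, whose energy at order $d$ is $\gamma^d$. The second is (4). The third holds because $C(1,0)=1$, which also gives $B(r,\infty,k)\le1$.

Given two trees on disjoint features, attach the second to every nonzero leaf of the first and multiply the labels. By (2),

$$M(rr',d+d',k+k')\ge M(r,d,k)\,M(r',d',k'). \tag{8}$$

**Lemma 7** *There is a constant $K_1$ such that $M(r,d,k)\ge e^{-K_1\ln^2(2d)}B(r,d,k)$ for all $r\ge1$, $d\ge1$ and $k\le d$.*

**Proof:** Let $\Delta(d)$ be the supremum of $\ln\big(B(r,d,k)/M(r,d,k)\big)$ over $r\ge1$ and $k\le d$. By (7), $\Delta(d)\le d\ln(1/\gamma)$, which handles $d\le2$.

Let $d\ge3$ and $m=\lfloor d/3\rfloor$, so that $3\le d/m\le5$. Put $\eta=(2\lambda+1)\ln(m+1)$. We shall prove

$$\Delta(d)\le\Delta(d-m)+5\eta. \tag{9}$$

Since $d-m\le4d/5$, iterating (9) takes $O(\ln d)$ steps and proves the lemma.

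For integers $1\le\rho\le\lambda^m$ and $0\le j\le m$, let $y_{\rho j}=\ln M(\rho,m,j)$. We claim that for all $z\ge1$ and $\theta\ge0$,

$$m\ln D(z,\theta)-\eta\ \le\ \max_{\rho,j}\,\big(y_{\rho j}+j\ln z-\theta\ln\rho\big)\ \le\ m\ln D(z,\theta). \tag{10}$$

The right inequality is (4). For the left one, the constant tree gives $y_{1,0}=0$, which settles the case $D=1$. Otherwise $D=C$. A function $g$ of $m$ features with $|g|\le1$ and support of size $\rho$ satisfies

$$N_z(g)^2\le\sum_{j=0}^mz^jE_{\ge j}(g)\le(m+1)\max_jz^jM(\rho,m,j).$$

So the maximum in (10) is at least $\ln G_m-\ln(m+1)$. Lemma 4 completes the claim.

Fix $r\ge1$ and $k\le d$. Consider the linear program that maximizes $\sum\xi_{\rho j}y_{\rho j}$ over $\xi_{\rho j}\ge0$, subject to

$$\sum\xi_{\rho j}=\frac dm,\qquad\sum\xi_{\rho j}\ln\rho\le\ln r,\qquad\sum\xi_{\rho j}\,j\ge k .$$

It is feasible, by putting all the weight on $(\rho,j)=(1,m)$, and its feasible set is bounded. Let $Y$ be its value. By linear programming duality, there are multipliers $\theta\ge0$ and $\ln z\ge0$ such that

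$$Y=\theta\ln r-k\ln z+\frac dm\max_{\rho,j}\big(y_{\rho j}+j\ln z-\theta\ln\rho\big).$$

The left inequality of (10) now gives

$$Y\ge\ln B(r,d,k)-5\eta. \tag{11}$$

The program has three constraints besides nonnegativity, so some optimal $\xi$ has at most three nonzero entries. Their sum is at least three. Hence some entry $\xi_{\rho_0j_0}$ is at least one. Subtract one from that entry and call the result $\xi'$. Then $\xi'\ge0$ and

$$\sum\xi'_{\rho j}=\frac{d-m}m,\qquad0\le\sum\xi'_{\rho j}\ln\rho\le\ln\frac r{\rho_0},\qquad k-j_0\le\sum\xi'_{\rho j}\,j\le d-m .$$

In particular, $r/\rho_0\ge1$ and $k-j_0\le d-m$. For every $z\ge1$ and $\theta\ge0$, the right inequality of (10) gives

$$Y-y_{\rho_0j_0}=\sum\xi'_{\rho j}y_{\rho j}\le\theta\ln\frac r{\rho_0}-(k-j_0)\ln z+(d-m)\ln D(z,\theta).$$

Take the infimum over $z$ and $\theta$. Then use the definition of $\Delta$, followed by (8):

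$$\begin{aligned}
Y&\le\ln M(\rho_0,m,j_0)+\ln B(r/\rho_0,d-m,k-j_0)\\
&\le\ln M(\rho_0,m,j_0)+\ln M(r/\rho_0,d-m,k-j_0)+\Delta(d-m)\\
&\le\ln M(r,d,k)+\Delta(d-m).
\end{aligned}$$

Together with (11), this proves (9). ■

The next lemma shows that the depth bound stops affecting $B$ once it exceeds $O(k+\ln s)$.

**Lemma 8** *Let $s\ge1$, $k\ge1$ and $d_0=(\ln s+k\ln(1/\gamma))/b$. Then $B(s,d,k)=B(s,\infty,k)$ for all $d\ge d_0$.*

**Proof:** Write $B_\infty=B(s,\infty,k)$. By definition, $B(s,d,k)\le B_\infty$ for every $d$. Taking $d=k$ and using (7) gives $B_\infty\ge\gamma^k$. Hence $\ln(s/B_\infty)\le bd_0$.

Let $d\ge d_0$ be finite. Take any $(z,\theta)$, and put $\phi=\theta\ln s-k\ln z$ and $u=\ln C(z,\theta)$. We must show that $\phi+d\max\{u,0\}\ge\ln B_\infty$. This holds by definition when $u\le0$.

Suppose that $u>0$, and let $t=u/(u+b)$. We have $\ln C(1,1)=-b$. By the convexity in Lemma 4, the point $(1-t)(\ln z,\theta)+t(0,1)$ represents an admissible pair. So $\ln B_\infty\le(1-t)\phi+t\ln s$. Rearranging,

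$$\phi\ge\ln B_\infty-\frac ub\ln\frac s{B_\infty}\ge\ln B_\infty-ud .\qquad■$$

**Proof of the lower bound in Theorem 1:** Let $n=\lceil k/\gamma\rceil$.

First suppose that $d\ge n$ and $s\ge\lambda^n$. On $n$ features of type $\mu_0$, the complete tree computes

$$f=\prod_{i=1}^n\big(2\cdot1[x_i=a_0]-1\big).$$

Each factor has norm one and variance $4\gamma$. So the energy of $f$ is distributed over the orders according to the binomial law with parameters $n$ and $4\gamma$. This law has mean $\nu\ge4k$ and variance at most $\nu$. By Chebyshev's inequality, the energy below order $k$ is at most $16/(9\nu)<1/2$. The function $(1+f)/2$ has labels in $\{0,1\}$ and satisfies $E_{\ge k}\ge1/8\ge B(s,d,k)/8$.

In the remaining case, $d<n$ or $\ln s<n\ln\lambda$. Put $d'=\min\{d,\lceil d_0\rceil\}$, with $d_0$ as in Lemma 8. Then $d'\le K_2k$ for a constant $K_2$. Also $d'\ge k$, because $\gamma\le e^{-b}$. By Lemma 8, $B(s,d',k)=B(s,d,k)$.

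Assume that $s\ge\lambda K_2k$, and put $r=s/(\lambda d')\ge1$. Since each $\sqrt{Q_{\mu,z}}$ is a norm, the maximum defining $C(z,2)$ is attained at a coordinate vector. Testing with the same vector shows that $C(z,\theta)\ge C(z,2)$ for every $\theta$. So the infimum defining $B(r,d',k)$ may be restricted to $\theta\le2$. It follows that

$$B(r,d',k)\ge(\lambda d')^{-2}B(s,d',k)=(\lambda d')^{-2}B(s,d,k).$$

Choose a tree of depth at most $d'$ with at most $r$ nonzero leaves whose energy at orders $k$ and above is at least $M(r,d',k)/2$. Apply Lemma 3 to it. The result has labels in $\{0,1\}$, depth at most $d$, and at most $\lambda d'r=s$ leaves. By Lemma 7, its energy at orders $k$ and above is at least

$$\frac{e^{-K_1\ln^2(2d')}}{32(\lambda d')^2}\,B(s,d,k).$$

Since $d'\le K_2k$, this is at least $e^{-K\ln^2(2k)}B(s,d,k)$ for a sufficiently large constant $K\ge\lambda K_2$. ■
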